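# UNIFORM CONSISTENCY AND MINIMAX EXPONENTS IN ISOTONIC MODAL REGRESSION

Claude

*Autonomous unpublished manuscript*

Let the response at $t\in[0,1]^d$ have a density whose mode $\theta(t)$ is continuous and isotonic. Suppose that the modes are uniformly well separated and the densities equicontinuous at their modes. We construct an isotonic estimator, free of tuning parameters, which is uniformly strongly consistent whenever the design is dense, even if the design is chosen sequentially. Denseness is necessary. For roughly uniform designs, Hölder $\theta$, and peaks lying between two power functions with sufficiently generous constants, we find the minimax rate of uniform error. It is exact when the two powers agree, and exact up to a power of $\log n$ otherwise. When the powers differ and the Hölder exponent is below one, the order restriction improves the rate by a power of $n$. Outside a shrinking boundary layer our estimator attains the rate adaptively, under a condition on the exponents which always holds for $d\le2$.

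*Key words and phrases.* Isotonic regression; mode; consistency; minimax rate; adaptation; moment matching; Lipschitz percolation.

## 1. Introduction.

Responses $X_1,X_2,\dots$ are observed at points $t_1,t_2,\dots$ of $T=[0,1]^d$. Write $s\ll t$ for the coordinatewise order and $|\cdot|$ for the maximum norm. A location parameter $\theta(t)$ of the response at $t$ is known to be isotonic, so that $s\ll t$ implies $\theta(s)\le\theta(t)$. We wish to estimate $\theta$ uniformly when it is the mode. The densities may have many local maxima and need not vary continuously with $t$. Several neighboring problems have been studied.

EXAMPLES. (i) For means and quantiles, see Hanson, Pledger and Wright (1973), Robertson and Wright (1975), and Deng and Zhang (2020). For $d=1$, Mösching and Dümbgen (2020) estimate isotonic quantiles under an $\alpha$-Hölder condition at the uniform rate $(\log n/n)^{\alpha/(2\alpha+1)}$, outside a boundary layer.

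(ii) For a single density, Chernoff (1964) estimates the mode from the fullest interval of given length, and Klemelä (2005) selects the scale from the data. Arias-Castro, Qiao and Zheng (2022) adaptively attain the minimax rate $n^{-1/(2\beta+1)}$ for a univariate density which falls from its peak like $|x-\theta|^\beta$.

(iii) Rates for conditional modes are known when the joint density is smooth (Chen, Genovese, Tibshirani and Wasserman, 2016) or the conditional quantiles are linear (Ota, Kato and Hara, 2019). Neither assumption is made here.

(iv) The closest work is that of Sager and Thisted (1982), who introduced our problem. For $d=1$ and independent responses, they cut the plane into squares of side $1/m$ and select the nondecreasing path of squares with the largest product of counts. Their Theorem 1 gives uniform strong consistency for continuous $\theta$ and uniformly separated, equicontinuous peaks, provided $m=m(n)\to\infty$ and

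$$\sum_n m\lambda^{n_{\min}/m}<\infty\qquad\text{for all }0<\lambda<1. \tag{1}$$

Here $n_{\min}$ is the smallest number of design points in a column. We know of no published rate or lower bound for their model.

We strengthen the theorem in (iv) in two ways, using a different estimator. First, (1) is replaced by the necessary condition that the design be dense. The dimension is arbitrary, independence is dropped, and no $m$ has to be chosen.

Second, we determine the attainable speed of convergence. Let the design be roughly uniform and $\theta$ be $\alpha$-Hölder, $0<\alpha\le1$. Suppose that at a small distance $u$ from its mode each density has fallen by at least a multiple of $u^\beta$ and at most a multiple of $u^\gamma$. These are quantitative forms of separation and equicontinuity, and they force $\gamma\le\beta$. Put

$$\rho=\frac\beta\gamma,\qquad \kappa=2\beta+\rho+\frac d\alpha+d(\rho-1),\qquad \kappa_0=2\beta+\rho+\frac{d\rho}\alpha. \tag{2}$$

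If the constant defining the class is large enough, the minimax uniform error is $(\log n/n)^{1/\kappa}$. This holds up to constants when $\gamma=\beta$, and up to a power of $\log n$ when $\gamma<\beta$. Without the order restriction the same holds with $\kappa_0$. Since

$$\kappa_0-\kappa=d(\rho-1)(1/\alpha-1),$$

isotonicity improves the exponent exactly when $\gamma<\beta$ and $\alpha<1$.

The usual isotonic methods rest on the Cauchy mean value property, which the mode lacks: the mode of pooled samples need not lie between the separate modes (Robertson and Wright, 1974). In Section 2 we construct a statistic which has the property approximately, and build the estimator from it. Section 3 proves consistency. Section 4 proves that the estimator attains the above rate, away from the boundary and without knowledge of the exponents, if

$$\alpha=1,\quad\text{or}\quad\gamma=\beta,\quad\text{or}\quad(d-2)\gamma<d+1. \tag{3}$$

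Section 5 gives the minimax bounds for all exponents. Section 6 contains examples, one of which shows that adaptation is impossible at the boundary.

## 2. The algorithm.

A *cube of level $j$* is a product of $d$ intervals $[k2^{-j},(k+1)2^{-j})$, $0\le k<2^j$, the last interval being closed at 1. For a cube $Q$, let $|Q|$ be its volume and $n_Q$ the number of $i\le n$ with $t_i\in Q$. Let $Q_j(t)$ be the cube of level $j$ containing $t$. For cubes of equal level, write $Q\preceq Q'$ if their lower corners are ordered by $\ll$. Write $Q\prec Q'$ if the upper corner of $Q$ is $\ll$ the lower corner of $Q'$.

An *interval of length $h$* means a set $[kh,(k+1)h)$ with $k\in\mathbb Z$ and $h\in\{1,\frac12,\frac14,\dots\}$. Let $N(Q,I)$ count the $i\le n$ with $t_i\in Q$ and $X_i\in I$. Put

$$\Lambda(Q,\nu)=6\log(2\nu/|Q|),\qquad \Lambda_Q=\Lambda(Q,n_Q).$$

ALGORITHM.

*Step 1.* [Set the depth.] Let $J$ be the largest $j$ such that $n_Q\ge j^2$ for every cube of level $j$. Only cubes of level at most $J$ are used.

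*Step 2.* [Score the cubes.] Let $S(Q)$ be the maximum of

$$h^{-1}\Big(\sqrt{N(Q,I)}-2\sqrt{\Lambda_Q}\Big)_+^2$$

over intervals $I$ of all lengths $h\ge1/n_Q$. Let $m(Q)$ be the midpoint of a maximizing interval. Ties are always broken by a fixed rule.

*Step 3.* [Find the best partitions.] Put $V(Q)=S(Q)$ at level $J$. At coarser levels put $V(Q)=\max\{S(Q),\sum V(Q')\}$, summing over the $2^d$ children of $Q$. This yields, for each $Q$, a partition into cubes $C$ which maximizes $\sum S(C)$.

*Step 4.* [Take medians.] Give each observation in $Q$ the fitted value $m(C)$, where $C$ is its cube in that partition. Let $M(Q)$ be a median of these $n_Q$ values.

*Step 5.* [Clip.] Put $g_{J+1}(t)=\max\{M(Q):Q\preceq Q_J(t)\}$. For $j=J,\dots,1$ put

$$L_j(t)=\max_{Q\prec Q_j(t)}M(Q),\qquad U_j(t)=\min_{Q\succ Q_j(t)}M(Q),\qquad g_j=\operatorname{med}(L_j,g_{j+1},U_j),$$

with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. The estimate is $\hat\theta_n=g_1$.

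The functions $g_{J+1},L_j,U_j$ are isotonic, and the median is nondecreasing in each argument. Hence $\hat\theta_n$ is isotonic. Each observation belongs to $O(\log^2n)$ pairs $(Q,I)$. Steps 3 and 4 cost $O(n\log n)$ per level, and Step 5 needs only running maxima and minima. For fixed $d$ the total is $O(n\log^2n)$ operations.

Step 2 is Chernoff's modal interval, with its length selected by a lower confidence bound. Step 3 is the dyadic CART recursion (Donoho, 1997). Step 5 lets coarse scales overrule fine ones, in the spirit of Lepski (1990), but neighboring cubes take the place of error bars.

## 3. Design dense, $\theta$ continuous.

Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be $\sigma$-fields.

ASSUMPTIONS.

1. The point $t_i$ is $\mathcal F_{i-1}$-measurable. The response $X_i$ is $\mathcal F_i$-measurable and has a conditional Lebesgue density $p_i$ given $\mathcal F_{i-1}$.
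2. There are nonrandom nondecreasing functions $a,b:[0,\infty)\to[0,\infty]$, with $a(u)>0$ for $u>0$ and $b(0+)=0$, such that for all $i$ and $x$,
$$a(|x-\theta(t_i)|)\le p_i(\theta(t_i))-p_i(x)\le b(|x-\theta(t_i)|).$$
3. The function $\theta$ is nonrandom, continuous and isotonic.

These follow from Assumptions 1–5 of Sager and Thisted, whose Assumptions 3 and 4 supply $a$ and $b$. Write $H_i=p_i(\theta(t_i))$. Integration over $\theta(t_i)\pm u$ gives $H_i\le H:=1/(2u)+b(u)$, where $u>0$ is fixed with $b(u)<\infty$.

**THEOREM 1.** *Under Assumptions 1–3, $\sup_T|\hat\theta_n-\theta|\to0$ almost surely on the event that $\{t_1,t_2,\dots\}$ is dense in $T$. For a fixed design which is not dense, no estimator is uniformly consistent, even in probability, in every model satisfying these assumptions.*

The idea is that $S(C)$ cannot exceed the sum of the peak heights in $C$, and comes near that sum only if $m(C)$ is near most of the modes. Thus, if some partition of $Q$ scores well, most values fitted by the best partition are accurate. Their median then lies nearly within the range of $\theta$ on $Q$. We index exceptional events by the number of observations in a cube, rather than by $n$, so the speed at which cubes fill does not matter.

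Fix a cube $Q$ and an integer $\nu\ge1$, and write $\Lambda=\Lambda(Q,\nu)$. Let $N(I)$ and $\mu(I)$ be the sums of $1_I(X_i)$ and $\int_Ip_i$ over the first $\nu$ indices with $t_i\in Q$, or over all such indices if there are fewer. Call $(Q,\nu)$ *sound* if, for every length $h\ge1/\nu$,

$$\sqrt{N(I)}\le\sqrt{\mu(I)}+2\sqrt\Lambda \tag{4}$$

for all intervals of length $h$, and

$$\sqrt{N(I)}\ge\sqrt{\mu(I)}-\sqrt\Lambda \tag{5}$$

for the one containing the value of $\theta$ at the lower corner of $Q$.

**LEMMA 1.** *The pair $(Q,\nu)$ is unsound with probability at most $|Q|^6\nu^{-3}$. Almost surely only finitely many pairs are unsound.*

PROOF. We use a martingale form of the square-root inequality of Okamoto (1958). Let $N$ be a sum of adapted indicators and $\mu$ the sum of their conditional expectations, both at most $\nu$. The exponential supermartingale gives $E\exp\{\lambda N-(e^\lambda-1)\mu\}\le1$ for real $\lambda$. If $e^\lambda=\sqrt{y/q}$, then $\lambda\ge1-e^{-\lambda}$ yields

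$$\lambda y-(e^\lambda-1)q\ge(\sqrt y-\sqrt q)^2.$$

So $\exp\{-(\sqrt y-\sqrt q)^2\}$ bounds $P(N=y,\mu\le q)$ when $q\le y$, and bounds $P(N=y,\mu\ge q)$ when $q\ge y$. Zero values of $y$ or $q$ follow by taking limits. Summing over $y=0,\dots,\nu$, each of the events $\pm(\sqrt N-\sqrt\mu)>\sqrt\Lambda$ has probability at most $2\nu e^{-\Lambda}$.

This applies directly to (5). For (4), fix $h$ and $k\le\nu$. Take the interval of length $h$ containing the $k$th response from $Q$, and count only responses $k+1,\dots,\nu$ in it. Every occupied $I$ arises in this way from its first occupant, with count $N(I)-1$ and compensator at most $\mu(I)$. Since $\sqrt N\le\sqrt{N-1}+1$ and $\Lambda\ge1$, we obtain (4).

There are at most $\nu$ lengths, hence at most $2\nu^2$ exceptional events. Their total probability is at most $4\nu^3e^{-\Lambda}\le|Q|^6\nu^{-3}$. This is summable over $(Q,\nu)$, so the Borel–Cantelli lemma applies. ∎

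Let $\mathcal E_n$ be the event that $(Q,n_Q)$ is sound for every cube of level at most $J$. Put $\operatorname{osc}C=\sup_C\theta-\inf_C\theta$ and

$$e(C)=\min_{h\ge1/n_C}\Big\{b(h+\operatorname{osc}C)+6\sqrt{H\Lambda_C/(n_Ch)}\Big\},$$

the minimum being over interval lengths. Let $n_C(\varepsilon)$ count the $i\le n$ with $t_i\in C$ and $|m(C)-\theta(t_i)|\ge\varepsilon$.

**LEMMA 2.** *On $\mathcal E_n$, for every cube $C$ of level at most $J$ and every $\varepsilon>0$,*

$$\tfrac12a(\varepsilon)\,n_C(\varepsilon)\le\sum_{i\le n,\ t_i\in C}H_i-S(C)\le n_C\,e(C).$$

PROOF. Let $I$, of length $h$, be the interval selected in Step 2. By (4), $S(C)\le\sum h^{-1}\int_Ip_i$. Each term is at most $H_i$. If $|m(C)-\theta(t_i)|\ge\varepsilon$, half of $I$ is at distance at least $\varepsilon$ from $\theta(t_i)$, and the term is at most $H_i-a(\varepsilon)/2$. This proves the first inequality.

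Now take any $h\ge1/n_C$ and the interval $I$ in (5). Its points are within $h+\operatorname{osc}C$ of each $\theta(t_i)$, $t_i\in C$. Hence

$$\sum H_i-n_C\,b(h+\operatorname{osc}C)\le\mu(I)/h\le n_CH.$$

By (5), $hS(C)\ge(\sqrt{\mu(I)}-3\sqrt{\Lambda_C})_+^2\ge\mu(I)-6\sqrt{\mu(I)\Lambda_C}$. The second inequality follows. ∎

Neither lemma uses isotonicity. Call a number *$\varepsilon$-internal* to $Q$ if it lies in $[\inf_Q\theta-\varepsilon,\ \sup_Q\theta+\varepsilon]$.

**LEMMA 3.** *On $\mathcal E_n$, suppose $Q$ has a partition into cubes of level at most $J$ with $\sum n_Ce(C)<n_Qa(\varepsilon)/4$. Then $M(Q)$ is $\varepsilon$-internal to $Q$.*

PROOF. The best partition scores at least as much as the given one. By Lemma 2 it therefore satisfies $\sum n_C(\varepsilon)<n_Q/2$. More than half of the fitted values are thus $\varepsilon$-internal, and so is any median. ∎

Let $\omega$ be the modulus of continuity of $\theta$.

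**LEMMA 4.** *Let $1\le j\le J$, and suppose $M(Q)$ is $\varepsilon$-internal for all $Q$ of level at most $j$. Then $|\hat\theta_n-\theta|\le\varepsilon+\omega(2^{1-j})$ on $[2^{-j},1-2^{-j})^d$. If $j=J$, the bound holds on all of $T$.*

PROOF. Put $\eta=\varepsilon+\omega(2^{1-j})$. For $k\le j$, isotonicity gives $L_k(t)\le\theta(t)+\varepsilon$ and $U_k(t)\ge\theta(t)-\varepsilon$. Consequently, if $g_{k+1}(t)$ is within $\eta$ of $\theta(t)$, so is $g_k(t)$.

For $t$ in the stated set, $Q_j(t)$ has a diagonal neighbor on each side. These give $L_j(t)\ge\theta(t)-\eta$ and $U_j(t)\le\theta(t)+\eta$. Two arguments of the median $g_j(t)$ are then within $\eta$ of $\theta(t)$, which starts the induction. If $j=J$, start instead from $|g_{J+1}-\theta|\le\varepsilon+\omega(2^{-J})$, which holds on $T$. ∎

PROOF OF THEOREM 1. If the design is dense, then $n_Q\to\infty$ for each $Q$, and $J\to\infty$. The finitely many unsound pairs eventually cease to be of the form $(Q,n_Q)$. Thus $\mathcal E_n$ holds for all large $n$.

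Given $\varepsilon>0$, fix a length $h$ with $b(2h)<a(\varepsilon)/8$. Cubes of level $J$ have $n_C\ge J^2$. Uniformly over them,

$$\Lambda_C/n_C=6\{\log(2n_C)+Jd\log2\}/n_C\to0,\qquad\operatorname{osc}C\to0.$$

Eventually they all have $e(C)<a(\varepsilon)/4$. Lemma 3, applied to partitions into such cubes, and Lemma 4 give $\sup_T|\hat\theta_n-\theta|\le\varepsilon+\omega(2^{1-J})$.

Conversely, suppose no design point lies within $\delta$ of $v\in T$. Let $\theta_0(t)$ be the sum of the coordinates of $t$, and let $\theta_1(t)=\theta_0(t)+(\delta-|t-v|)_+$. Both are continuous and isotonic. With independent standard normal errors they give the same law to the data, although they differ by $\delta$ at $v$. ∎

## 4. Design regular, exponents unknown.

Fix $0<\alpha\le1$, $0<\gamma\le\beta$ and $B>1$.

ASSUMPTION 4. Assumption 2 holds with $a(u)=B^{-1}\min(u,1)^\beta$ and $b(u)=Bu^\gamma$, and $|\theta(s)-\theta(t)|\le B|s-t|^\alpha$ on $T$.

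Call $t_1,\dots,t_n$ *regular* if $B^{-1}\le n_Q/(n|Q|)\le B$ for every cube with $n|Q|\ge(\log n)^3$. For suitable $B$ this covers lattices. By Chernoff's bound it also covers, almost surely for large $n$, independent draws from a density bounded away from $0$ and $\infty$.

Below, $K$ and $c$ are positive constants which may change from line to line. They, and the meaning of "large $n$", depend only on $d,\alpha,\beta,\gamma,B$. With $\kappa$ as in (2), put

$$r_n=(\log n/n)^{1/\kappa},\qquad w_n=r_n^{1/\alpha}.$$

**THEOREM 2.** *Suppose Assumptions 1–4 and (3) hold. For a suitable $K$, the event*

$$\Big\{t_1,\dots,t_n\text{ is regular and }\sup_{[2w_n,\,1-2w_n]^d}|\hat\theta_n-\theta|>Kr_n\Big\}$$

*has probability at most $2n^{-1/2}$ for large $n$, and almost surely occurs only finitely often.*

To locate a mode within $r_n$ we use intervals of length $r_n^\rho$, and cubes on which $\theta$ varies by about that much. The Hölder condition guarantees this only for very small cubes. Isotonicity shows that most cubes of a larger size will do.

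**LEMMA 5.** *Let the design be regular and $n$ large. Every cube of level at most $J$ satisfies $\sqrt n\le n_Q/|Q|\le n^2$. A cube $C$ of side $\sigma$ with $n\sigma^d\ge(\log n)^3$ has level at most $J$, and*

$$e(C)\le K\{(\operatorname{osc}C)^\gamma+h(\sigma)^\gamma\},\qquad h(\sigma):=\Big(\frac{\log n}{n\sigma^d}\Big)^{1/(2\gamma+1)}. \tag{6}$$

PROOF. Cubes of level at most $J$ are all occupied, so $|Q|\ge1/n$ and $n_Q/|Q|\le n^2$. The lower bound follows from regularity if $n|Q|\ge(\log n)^3$, and from $n_Q\ge1$ otherwise.

The level $j$ of $C$ is at most $\log_2n$, and every cube of that level contains at least $(\log n)^3/B\ge j^2$ points. So $j\le J$. Take the length $h\in(h(\sigma)/2,h(\sigma)]$. It is permitted, because $n_Ch\ge(\log n)/(2B)\ge1$. Since $\Lambda_C\le18\log n$ and we may take $H=B+\frac12$, (6) follows. ∎

**LEMMA 6.** *If a cube $Q$ is divided into $k^d$ equal cubes, their average oscillation is at most $(d/k)\operatorname{osc}Q$.*

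PROOF. We use the standard decomposition into at most $dk^{d-1}$ chains parallel to $(1,\dots,1)$. In a chain, the upper corner of each cube is the lower corner of the next. The oscillations therefore telescope to at most $\operatorname{osc}Q$. ∎

PROOF OF THEOREM 2. If the design is regular and $\mathcal E_n$ fails, some pair with $\nu/|Q|\ge\sqrt n$ is unsound. By Lemma 1 this almost surely happens for only finitely many $n$, and its probability is at most

$$n^{-1/2}\sum_{Q,\nu}|Q|^5\nu^{-2}\le2n^{-1/2}. \tag{7}$$

Assume now regularity and $\mathcal E_n$. Put $h_*=r_n^\rho$ and $s=w_nh_*/r_n$. The definition of $\kappa$ says that $h(s)=h_*$. In particular $ns^d$ grows like a positive power of $n$.

Let $Q$ be any cube of side at least $w_n$. By Lemma 6, its subcubes of side $\sigma$ have average oscillation at most

$$dB\sigma w_n^{\alpha-1}=dBh_*\sigma/s. \tag{8}$$

We claim that $Q$ has a partition, into cubes of level at most $J$, with

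$$\sum n_Ce(C)\le Kn_Qh_*^\gamma=Kn_Qr_n^\beta. \tag{9}$$

Start with the subcubes of side $\sigma_0\in(s/2,s]$. If $\alpha=1$ or $\gamma=\beta$, then $s^\alpha=h_*$, and (6) already gives (9).

Otherwise, repeatedly split any cube of side $\sigma$ whose oscillation exceeds $h(\sigma)$. A split requires $B\sigma^\alpha>h(\sigma)$, hence $\sigma^{d+\alpha(2\gamma+1)}\ge c/n$. So the process stops, and Lemma 5 applies to every cube produced.

Write $\sigma_i=2^{-i}\sigma_0$ and $q=d/(2\gamma+1)$, so that $h(\sigma_i)$ is within constant factors of $2^{iq}h_*$. Apply Markov's inequality and (8) to the cubes of side $\sigma_{i-1}$. It follows that the final cubes of side $\sigma_i$ fill at most a fraction $K2^{-i(1+q)}$ of $Q$; this is trivial for $i=0$. By regularity, the same bound holds for their share of the observations. Each has $e(C)\le K2^{iq\gamma}h_*^\gamma$. Therefore

$$\sum n_Ce(C)\le Kn_Qh_*^\gamma\sum_{i\ge0}2^{-i(1+q-q\gamma)}.$$

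The series converges when $(d-2)\gamma<d+1$, proving (9).

Take for $\varepsilon$ a sufficiently large multiple of $r_n$. By Lemma 3, $M(Q)$ is $\varepsilon$-internal for every $Q$ of side at least $w_n$. Lemma 4, with $2^{-j}\in[w_n,2w_n)$, bounds the error by $\varepsilon+B(4w_n)^\alpha\le Kr_n$. ∎

## 5. Design regular, exponents known.

For each $n$ fix any nonrandom regular design. Let $\mathcal P$ consist of all models $(\theta,p_1,\dots,p_n)$ with independent responses satisfying Assumptions 1–4. Let $\mathcal P_0$ be the larger class in which $\theta$ need not be isotonic. For either class, let $\Delta_n$ be the infimum of those $\varepsilon$ for which some estimator $\tilde\theta$ has $P(\sup_T|\tilde\theta-\theta|>\varepsilon)\le\frac14$ throughout the class.

**THEOREM 3.** *Let $d\ge1$, $0<\alpha\le1$ and $0<\gamma\le\beta$. There is $B_0=B_0(d,\alpha,\beta,\gamma)$ such that, for $B\ge B_0$ and large $n$,*

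$$\frac{c}{(\log n)^{A}}\Big(\frac{\log n}n\Big)^{1/\kappa}\le\Delta_n(\mathcal P)\le K\Big(\frac{\log n}n\Big)^{1/\kappa}.$$

*Here $A=A(d,\alpha,\beta,\gamma)<\infty$, and $A=0$ if $\gamma=\beta$. The same bounds hold for $\mathcal P_0$ with $\kappa_0$ in place of $\kappa$. The lower bounds remain true if the supremum is restricted to $[\frac14,\frac34]^d$.*

The main difficulty is the lower bound for $\gamma<\beta$. The mode is then carried by a narrow ridge, and we must conceal the ridge's position while keeping it continuous and isotonic. We place independent random heights on small boxes. Near the intended ridge, almost all boxes receive a height which occurs nowhere else. Lemma 7 makes this statistically invisible, and Lemma 8 threads a Lipschitz surface through the high boxes. Finitely many repetitions on finer scales single out that surface as the mode.

Priors with matching moments were used for lower bounds by Lepski, Nemirovski and Spokoiny (1999); for the role of Chebyshev polynomials see Wu and Yang (2019). Lemma 8 is a finite version of the Lipschitz percolation theorem of Dirr, Dondl, Grimmett, Holroyd and Scheutzow (2010), proved by a similar counting argument. Detection of a hidden path in pure noise was studied by Arias-Castro, Candès, Helgason and Zeitouni (2008).

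**LEMMA 7.** *Let $\ell\ge1$ be an integer and $\tau=\ell^{-3}$. There are finitely supported probability measures $\pi_0$ on $[-1,0]$ and $\pi_1$ on $[-1,0]\cup\{\tau\}$, with the same first $\ell$ moments, such that $\pi_1\{\tau\}\to1$ as $\ell\to\infty$.*

PROOF. Put $x_i=(\cos(i\pi/\ell)-1)/2$, $0\le i\le\ell$. Lagrange interpolation gives a signed measure $\lambda$ on these points with $\int f\,d\lambda=f(\tau)$ for all polynomials of degree at most $\ell$. Its total mass is 1, and its mass at $x_i$ has sign $(-1)^i$. The Chebyshev polynomial satisfies $T_\ell(1+2x_i)=(-1)^i$. Hence

$$\|\lambda\|=T_\ell(1+2\tau)\le\cosh(2\ell\sqrt\tau)\to1.$$

Take $\pi_0=\lambda^+/\|\lambda^+\|$ and $\pi_1=(\delta_\tau+\lambda^-)/\|\lambda^+\|$. ∎

**LEMMA 8.** *Let $0<\lambda\le1$, and let $f:\mathbb R^d\to\mathbb R$ be 2-Lipschitz. Consider $N$ unit lattice boxes $D\subset\mathbb R^{d+1}$ with centers $(t_D,x_D)$. Let each be blocked, independently, with probability at most a sufficiently small $\eta(d,\lambda)>0$. Then for any integer $L\ge1$, with probability at least $1-N2^{-L}$, there is a $\lambda$-Lipschitz $F:\mathbb R^d\to[0,6L]$ such that*

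$$|x-f(t)-F(t)|\ge1\quad\text{whenever }(t,x)\text{ lies in a blocked box},$$

*and $F(t)=0$ whenever $t$ is farther than $6L/\lambda$ from every $t_D$.*

PROOF. Put $y_D=x_D-f(t_D)$ and begin with $F=0$. While some blocked $D$ has $|y_D-F(t_D)|<3$, replace $F$ by its maximum with the cone $y_D+3-\lambda|t-t_D|$. No box is used twice, so the process stops. Within a box, $x-f(t)-F(t)$ differs from its value at the center by at most 2. This gives the required separation.

When $D$ is used, $F(t_D)$ is either zero or the value of an earlier cone. Hence $D$ ends a chain of distinct blocked boxes $D_1,\dots,D_k$ with

$$|y_{D_1}|<3,\qquad\big|y_{D_{i+1}}-y_{D_i}-3+\lambda|z_i|\big|<3,\qquad y_{D_k}>-3,$$

where $z_i=t_{D_{i+1}}-t_{D_i}\in\mathbb Z^d$. These inequalities imply $\sum|z_i|<6k/\lambda$ and $y_{D_k}+3<6k$.

There are at most $e^{6k/\lambda}(\sum_{z\in\mathbb Z^d}e^{-|z|})^k$ such sequences $(z_i)$. Given $D_i$ and $z_i$, there are at most six choices of $D_{i+1}$. So there are at most $N\Gamma^k$ possible chains of length $k$, where $\Gamma=6e^{6/\lambda}\sum_ze^{-|z|}$.

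Take $\eta=1/(2\Gamma)$. The probability of a blocked chain longer than $L$ is then at most $N2^{-L}$. If there is none, every cone has height at most $6L$, which gives the remaining assertions. ∎

PROOF OF THEOREM 3. *Upper bounds.* By (7) we may work on $\mathcal E_n$. Keep $h_*$, $\sigma_0$ and $j$ from the proof of Theorem 2. For $Q$ of level $j$, let $M'(Q)$ be a median of the numbers $m(C)$ over its subcubes of side $\sigma_0$.

By (8), at least three quarters of these subcubes have oscillation at most $4dBh_*$. By (6) they have $e(C)<a(\varepsilon)/2$, if $\varepsilon$ is a large multiple of $r_n$. Lemma 2 gives $n_C(\varepsilon)<n_C$, so their values $m(C)$ are $\varepsilon$-internal. Thus $M'(Q)$ is $\varepsilon$-internal. The isotonic estimator $\max\{M'(Q):Q\preceq Q_j(t)\}$ has error at most $\varepsilon+B(2w_n)^\alpha$ on all of $T$.

For $\mathcal P_0$, put $r=(\log n/n)^{1/\kappa_0}$ and $s=r^{\rho/\alpha}$, so that $h(s)=s^\alpha=r^\rho$. Every cube with side in $(s/2,s]$ has $e(C)\le Kr^\beta$. By Lemma 2, the estimator equal to $m(C)$ on each such cube has error at most $Kr$.

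*Preparations for the lower bounds.* Given a small $\varepsilon$, put $w=\varepsilon^{1/\alpha}$. Let $\bar t$ be the mean of the coordinates of $t$. Define a ramp and a tent on $\mathbb R^d$ by

$$\phi_{v,k}(t)=\varepsilon\operatorname{med}\Big(-k,\frac{\bar t-\bar v}w,k\Big),\qquad \chi_v(t)=\frac\varepsilon{2d}\Big(1-\frac{|t-v|}w\Big)_+.$$

We use four elementary facts.

(a) On $|t-v|\le kw$ the ramp has slope $\varepsilon/(dw)$ in every coordinate. It therefore stays isotonic on adding an $\varepsilon/(dw)$-Lipschitz function which vanishes outside that set.

(b) A $G$-Lipschitz function with oscillation at most $u$ has $\alpha$-Hölder constant at most $G^\alpha u^{1-\alpha}$.

(c) Let $\psi_\delta(x)=(1-(|x|-\delta)_+^\beta)_+$, whose integral is $2\delta+2\beta/(\beta+1)$. If $|y|\le\delta$ and $u=|x-y|$, then $0\le\psi_\delta(y)-\psi_\delta(x)\le\min(u,1)^\beta$. If also $u\ge4\delta$, the difference is at least $\min(u/2,1)^\beta$.

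(d) If $n\sigma^d\ge(\log n)^3$, a set of diameter at most $2\sigma$ contains at most $Kn\sigma^d$ design points. This follows by covering it with boundedly many cubes.

*Lower bound for $\gamma=\beta$.* Here $\kappa=\kappa_0$, so it suffices to treat $\mathcal P$. Let $\varepsilon=c_0r_n$, $N=\lfloor1/(8\varepsilon)\rfloor$, and $v_k=(\frac14+4k\varepsilon)(1,\dots,1)$ for $1\le k\le N$. Put

$$\theta_0=\sum_{k=1}^N\phi_{v_k,1},\qquad\theta_k=\theta_0+\chi_{v_k}.$$

These are isotonic by (a). The ramps rise on disjoint sets, so $\theta_0$ is $\varepsilon/w$-Lipschitz. Over a distance $u\in[w,1]$ it changes by at most $2\varepsilon(u/(4\varepsilon)+2)\le5u^\alpha$. Hence every $\theta_k$ has Hölder constant at most 6.

Under $P_k$, let the density at $t$ be proportional to

$$\psi_{2\varepsilon}(x-\theta_0(t))+(\varepsilon^\beta-|x-\theta_k(t)|^\beta)_+.$$

The normalizing constant does not depend on $k$ or $t$. At distance $u$ from $\theta_k(t)$ the second term has fallen by $\min(u,\varepsilon)^\beta$. Together with (c), this gives Assumption 4 for $B\ge B_0$.

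The densities under $P_k$ and $P_0$ differ only when $|t-v_k|<w$, and their chi-square divergence is then at most $K\varepsilon^{2\beta+1}$. By (d),

$$\mathrm{KL}(P_k,P_0)\le Knw^d\varepsilon^{2\beta+1}=Kc_0^\kappa\log n.$$

By Fano's inequality (see Tsybakov, 2009), any rule for identifying $k\in\{1,\dots,N\}$ has average error probability at least $1-(\max_k\mathrm{KL}(P_k,P_0)+\log2)/\log N$. This exceeds $\frac12$ for small $c_0$ and large $n$. The $\theta_k$ are at mutual distance $\varepsilon/(2d)$ on $[\frac14,\frac34]^d$. Thus $\Delta_n\ge\varepsilon/(5d)$.

*Lower bound for $\gamma<\beta$: the scales.* Put $\ell=\lceil\log n\rceil$, and take $\tau,\pi_0,\pi_1$ from Lemma 7. Define

$$u_0=\varepsilon,\qquad\tau h_j^\gamma=u_{j-1}^\beta,\qquad u_j=\ell^3h_j\qquad(j\ge1).$$

Let $G=\varepsilon/w$ for the class $\mathcal P$, and $G=u_1^{1-1/\alpha}$ for $\mathcal P_0$. Choose $\varepsilon$ so that

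$$n(h_1/G)^dh_1^{2\gamma+1}=1/\ell. \tag{10}$$

Since $h_1=\ell^{3/\gamma}\varepsilon^\rho$, the left side is a power of $\ell$ times $n\varepsilon^\kappa$ or $n\varepsilon^{\kappa_0}$, respectively. It therefore suffices to prove $\Delta_n\ge\varepsilon/(5d)$.

Both $h_j$ and $u_j$ equal $\varepsilon^{\rho^j}$ up to powers of $\ell$, and $\rho>1$. So successive scales decrease by powers of $n$. In both cases $G\ge\varepsilon/w$ and $G^\alpha u_1^{1-\alpha}\le1$. Fix an integer $R\ge1$ with $\rho^R(\beta+1)>\kappa_0$. Then

$$nu_R^{\beta+1}\to0. \tag{11}$$

*The two priors.* Let $v$ be the center of $T$ and $\phi=\phi_{v,R+1}$. Under hypothesis $k\in\{0,1\}$, start from $f_0=\phi+k\chi_v$.

At stage $j=1,\dots,R$, tile $\mathbb R^{d+1}$ by a fixed lattice of half-open boxes of base side $h_j/G$ and height $h_j$. Call a box $D$

- *free* if $|t_D-v|\le jw$ and $|x_D|\le(R+3)\varepsilon$;
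- *near* if $|x_D-f_{j-1}(t_D)|\le u_j/2$.

Given the earlier stages, mark the free boxes independently, with law $\pi_1$ if near and $\pi_0$ otherwise. Mark each remaining box $\tau$ if near and $0$ otherwise. Let $\xi_j(t,x)$ be the mark of the box containing $(t,x)$. A near box whose mark is not $\tau$ is *blocked*.

Only free boxes can be blocked, each with probability $o(1)$, and their number is bounded by a power of $n$. Apply Lemma 8 in the coordinates $(Gt/h_j,x/h_j)$, with $\lambda=1/(2dR)$ and $L=\ell^2$. With probability $1-o(1)$ we obtain a $G/(2dR)$-Lipschitz function $F_j$ with $0\le F_j\le6\ell^2h_j$. The graph of

$$f_j=f_{j-1}+F_j$$

has vertical distance at least $h_j$ from all blocked boxes of stage $j$. Since $\ell^2h_j/G=o(w)$, $F_j$ vanishes for $|t-v|>(j+1)w$. If the stage fails, put $F_j=0$. In either case $f_j$ is $2G$-Lipschitz, as the next stage requires.

For large $n$ we always have $|f_j|\le(R+2)\varepsilon$, and $f_{j-1}=\phi$ for $|t-v|>jw$. Consequently *the marks of boxes which are not free are nonrandom and do not depend on $k$.* All nonzero marks lie in $|x|\le\delta:=(R+4)\varepsilon$.

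Put $\theta=f_R$, and let the density at $t$ be

$$p_t(x)=\frac{\psi_\delta(x)}{\int\psi_\delta}+\sum_{j=1}^Rh_j^\gamma\xi_j(t,x)+\big(u_R^\beta-|x-\theta(t)|^\beta\big)_+-z(t)1_{[1/4,1/2]}(x), \tag{12}$$

where $z(t)$ makes the integral 1. The last three terms are uniformly $o(1)$, and are supported where the first is bounded away from zero. So (12) is a density for any marks in $[-1,1]$.

*Membership in the class.* Suppose all stages succeed. The sum $\sum F_j$ is $G/(2d)$-Lipschitz and takes values in $[0,u_1]$. By (b), the Hölder constant of $\theta$ is bounded in terms of $R$. When $G=\varepsilon/w$, (a) shows that $\theta$ is isotonic.

Write $u=|x-\theta(t)|$. For the stage $j$ box $D$ containing $(t,x)$, the number $|x_D-f_{j-1}(t_D)|$ differs from $u$ by $O(\ell^2h_j)=o(u_j)$. Also $|\theta-f_j|=o(h_j)$. Thus $D$ is near and unblocked if $u\le h_j/2$, and is not near if $u\ge u_j$. Hence

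$$\xi_j(t,x)=\tau\ \text{ if }u\le h_j/2,\qquad\xi_j(t,x)\le0\ \text{ if }u\ge u_j,$$

while $-1\le\xi_j\le\tau$ everywhere.

Consider the contributions to $p_t(\theta(t))-p_t(x)$ from the first three terms of (12). All are nonnegative. Stage $j$ contributes at most $2h_j^\gamma1_{\{u>h_j/2\}}\le2(2u)^\gamma$. The other two terms contribute at most a multiple of $\min(u,1)^\beta\le u^\gamma$. For the lower bound:

- if $u\le u_R$, the third term contributes $u^\beta$;
- if $u_j\le u\le u_{j-1}$, stage $j$ contributes at least $\tau h_j^\gamma=u_{j-1}^\beta\ge u^\beta$;
- if $\varepsilon\le u\le4\delta$, stage 1 contributes at least $\varepsilon^\beta\ge(u/(4R+16))^\beta$;
- if $u\ge4\delta$, fact (c) applies.

The last term of (12) is $o(1)$ and acts only where $u\ge\frac18$, so it affects only the constants. Thus, for $B\ge B_0$, each prior gives the required class probability $1-o(1)$.

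*Indistinguishability.* We show that the two mixture laws of $(X_1,\dots,X_n)$ are at total variation distance $o(1)$.

First delete the third term of (12), together with its share of $z(t)$. By (11) this changes each mixture by $o(1)$. The densities are now fixed affine functions of the marks.

Next, for $j=R,R-1,\dots,1$ in turn, replace the marks of all free boxes of stage $j$ by independent draws from $\pi_0$. The final law does not depend on $k$. When stage $j$ is treated, the later stages have already been made independent of it and of the earlier stages. Conditionally on the other stages, its marks are therefore independent, and we may replace them one at a time.

Fix a near free box, with vertical side $I$, and condition on all other marks. If its mark is $\xi$, the density of $X_i$ is $q_i+\xi\zeta_i$. Here $q_i$ is a density, and

$$\zeta_i=h_j^\gamma\big(1_I-4h_j1_{[1/4,1/2]}\big)$$

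if $t_i$ lies in the base of the box, while $\zeta_i=0$ otherwise.

Under the product of the $q_i$, the variables $Y_i=\zeta_i(X_i)/q_i(X_i)$ are independent and centered. Since $q_i\ge c$ on the support of $\zeta_i$, (d) and (10) give

$$\sum_iEY_i^2\le Kn(h_1/G)^dh_1^{2\gamma+1}=K/\ell\le1.$$

The likelihood ratio is $\prod(1+\xi Y_i)=\sum_m\xi^mW_m$, where $W_m$ is the $m$th elementary symmetric polynomial in the $Y_i$. By orthogonality,

$$EW_m^2\le\Big(\sum_iEY_i^2\Big)^m\Big/m!\le1/m!.$$

The first $\ell$ moments of $\pi_0$ and $\pi_1$ agree, and $|\xi|\le1$. So this replacement changes the mixture by at most $2\sum_{m>\ell}(m!)^{-1/2}$ in $L^1$. That is smaller than every negative power of $n$, and there are only polynomially many replacements. The claim follows.

Finally, $\theta(v)\le u_1=o(\varepsilon)$ under hypothesis 0, while $\theta(v)\ge\varepsilon/(2d)$ under hypothesis 1. Suppose an estimator were within $\varepsilon/(5d)$ of $\theta(v)$ with probability at least $\frac34$ throughout the class. It would give a test between the mixtures whose two error probabilities sum to at most $\frac12+o(1)$. This is impossible, so $\Delta_n\ge\varepsilon/(5d)$. ∎

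## 6. Examples and remarks.

*A sparse design.* Let $d=1$. Put $t_i=0$ except at the indices $i=2^{2^k}$, along which $t_i$ runs through a dense set. For $m\ge2$ we have $n_{\min}=O(\log\log n)$, so (1) fails for every choice of $m(n)\to\infty$. Theorem 1 still gives uniform strong consistency.

*Some exponents.* In Table 1, $\beta=\gamma=2$ describes a quadratic peak. The case $\beta=2$, $\gamma=1$ allows any peak between a parabola and a corner. Every row satisfies (3).

TABLE 1. *Minimax exponents with and without the order restriction.*

| $d$ | $\alpha$ | $\beta$ | $\gamma$ | Isotonic, $1/\kappa$ | Unrestricted, $1/\kappa_0$ |
|---|---|---|---|---|---|
| any | 1 | 2 | 2 | $1/(d+5)$ | $1/(d+5)$ |
| any | 1 | 2 | 1 | $1/(2d+6)$ | $1/(2d+6)$ |
| 1 | 1/2 | 2 | 1 | 1/9 | 1/10 |
| 2 | 1/2 | 2 | 1 | 1/12 | 1/14 |

*The boundary.* No estimator satisfies Theorem 2 with the supremum extended to $T$. Take $d=1$, $t_i=i/n$ and $B$ large. The classes with $(\alpha,\beta,\gamma)=(\frac13,2,2)$ and $(1,2,1)$ both have $\kappa=8$. Put

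$$\varepsilon=c_0n^{-1/9},\qquad f(t)=\varepsilon\big(1-(1-t)/\varepsilon^3\big)_+.$$

The densities $\frac34(1-(x-f(t))^2)_+$ form a model in the first class, with mode $f$. For $t>1-\varepsilon^3$, replace them by densities proportional to

$$\big(1-(x-f(t))^2\big)_++(4\varepsilon^2-|x|)_+.$$

This expression falls from its value at 0 by $x^2-2xf(t)+\min(|x|,4\varepsilon^2)$ when $|x-f(t)|\le1$, and by a number in $[1,2]$ otherwise. For small $\varepsilon$ the fall lies between $\frac12\min(|x|,1)^2$ and $4|x|$. The new model is therefore in the second class, with mode identically 0.

At most $n\varepsilon^3+1$ densities have changed, each by $O(\varepsilon^6)$ in chi-square divergence. For small $c_0$ the two laws are thus within $\frac13$ in total variation. Under one of them, any estimator errs at $t=1$ by at least $\varepsilon/2$ with probability at least $\frac13$. This error is of larger order than $(\log n/n)^{1/8}$.

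*What remains open.* We have not determined the power of $\log n$ in the minimax rate when $\gamma<\beta$. When (3) fails, which requires $d\ge3$ and $\gamma>1$, Theorem 3 gives the exponent, but we do not know whether it can be attained adaptively.
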